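# Listing all faces of a convex polyhedron with fewer linear programs

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the problem of listing, in polynomial space, the faces of a polyhedron given by $m$ linear inequalities, with no nondegeneracy assumption. The backtrack algorithm of Fukuda, Liebling and Margot solves $O(m)$ linear programs per face. We give a randomized algorithm that never errs, uses the same space, and solves an expected $O(m/t)$ linear programs per face, amortized over the $f$ faces listed. Here $t=\max\{1,\log f/\log(2m/\log f)\}$. If the LP solver returns basic solutions, the time bound improves by the same factor $t$. In particular, for a $d$-polytope given by $O(d)$ inequalities, the expected amortized number of linear programs per face is constant. A deterministic variant gains a factor $t^{1/5}$. Like the original algorithm, ours can list just the faces on which prescribed inequalities are tight and others are not. For this restricted problem we prove a matching lower bound in a query model that contains all three algorithms.

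## 1 Introduction

The faces of a convex polyhedron $P=\{x\in\mathbb R^n: Ax\le b\}$ describe its combinatorial structure completely, and their number $f$ can be exponential in the number $m$ of inequalities. One therefore wants to list them in time linear in $f$, with an algorithm that is *compact*, meaning that its space is polynomial in the input size.

Fukuda, Liebling and Margot [8, Theorem 3.1] gave such an algorithm. It takes time $O(m\,l(m,n)f)$ and space $O(p(m,n))$, where $l$ and $p$ are the time and space for one linear program (LP). To our knowledge this is still the best general bound of its kind. The survey [11] names the large number of LPs as the drawback of the method. This suggests the following question:

> Can a compact algorithm list the faces with $o(m)$ linear programs per face, or even with a constant number?

Other approaches do not settle it. The algorithms of Swart [18] and Seidel [16] keep computed faces in memory. Those of Kaibel and Pfetsch [10] and of Kliem and Stump [12] start from the vertex-facet incidences, which can be exponentially larger than $(A,b)$. Reverse search over feasible bases [1] is compact, but its output-sensitive bound needs nondegeneracy. Rote [15] gave a variant for degenerate input, for which we know of no bound linear in $f$. Clarkson's redundancy removal [5] makes the LPs smaller, but still solves one for each inequality. For the related problem of listing the vertices of a 0/1-polytope, the number of LPs per output has been reduced from $O(n)$ [4] to $O(\log n)$ [13] and recently to amortized $O(1)$ [7].

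In this paper we change the search tree. In every face we select one tight inequality, and as its parent we take a face of one higher dimension on which that inequality is no longer tight. The possible children of a face, including their sets of tight inequalities, can be written down by linear algebra alone. An LP is needed only for a possible child whose selected inequality is one of the newly tight ones. A good selection rule leaves few of these.

With $t$ as in the abstract, and a deterministic LP solver that returns basic solutions, we obtain the following time bounds. All of them hold with space $O(p(m,n))$.

| Algorithm | Any polyhedron | $d$-polytope with $m=O(d)$ |
|---|---|---|
| [8], deterministic | $O(m\,l\,f)$ | $O(m\,l\,f)$ |
| Theorem 4.2, deterministic | $O(m\,l\,f/t^{1/5})$ | $O(m^{4/5}\,l\,f)$ |
| Theorem 3.5, expected time | $O(m\,l\,f/t)$ | $O(l\,f)$ |

Since $t\ge\log f/\log(2m)$, both new algorithms use $o(m)$ LPs per face whenever $f$ is superpolynomial in $m$. When $f$ is polynomial in $m$, the bounds give no asymptotic gain. The randomized algorithm also keeps the bound of [8] in the worst case.

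The theorem of [8] covers the faces on which a given set $R$ of inequalities is tight and no member of a given set $S$ is tight. Our theorems have the same generality. In Section 5 we show that, for this problem, the factor $m/t$ cannot be improved by any algorithm that explores the polyhedron through the decision problem used in [8], even with unlimited memory.

## 2 Basic terminology

This section fixes the notation and the cost model. Logarithms are to base 2, and $[m]=\{1,\dots,m\}$.

Let $A$ be a rational $m\times n$ matrix with rows $a_i$, let $b$ be a rational $m$-vector, and let $P=\{x:Ax\le b\}$. Put $H_i=\{x:a_ix=b_i\}$. For $I\subseteq[m]$, let $H_I=\bigcap_{i\in I}H_i$, with $H_\emptyset=\mathbb R^n$, and let $A_I$ be the corresponding row submatrix.

The *tight set* of a point $x\in P$ is $\{i:a_ix=b_i\}$. As in [8], a set $F$ is *face-defining* if it is the tight set of some point of $P$. The map $F\mapsto P\cap H_F$ is a bijection from these sets to the nonempty faces. A point with tight set $F$ has a neighborhood in $H_F$ that lies in $P$. Hence $H_F$ is the affine hull of the face, and

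$$\dim H_F=n-\operatorname{rank}A_F,\qquad F=\{i: H_F\subseteq H_i\}.\tag{2.1}$$

We consider the following problem.

RESTRICTED FACE ENUMERATION

**Input:** $A$, $b$ and disjoint sets $R,S\subseteq[m]$.

**Output:** The family $\mathcal F$ of all face-defining sets $F$ with $R\subseteq F$ and $F\cap S=\emptyset$.

The choice $R=S=\emptyset$ gives all nonempty faces. The *restricted face problem* $\mathrm{RFP}(R,S)$ asks whether $\mathcal F\neq\emptyset$. One LP decides it [8]: maximize $\varepsilon\le1$ subject to $x\in P\cap H_R$ and $a_ix+\varepsilon\le b_i$ for $i\in S$. We may thus assume $f=|\mathcal F|\ge1$.

The family $\mathcal F$ has a smallest member, namely the tight set of a relative interior point of $P\cap H_R$. As in [8], it is computed with at most $m$ LPs:

$$F_0=R\cup\{j\notin R:\mathrm{RFP}(R,\{j\})=\text{“no”}\}.$$

The *depth* of $F\in\mathcal F$ is $k(F)=\operatorname{rank}A_F-\operatorname{rank}A_{F_0}$. We have

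$$k(F)\le |F\setminus F_0|,\qquad k(F)\le\min(m,n),\tag{2.2}$$

and by (2.1) only $F_0$ has depth zero. Put $t=1$ if $f=1$, and otherwise

$$t=\max\left\{1,\ \frac{\log f}{\log(2m/\log f)}\right\}.\tag{2.3}$$

The denominator is at least 1 because $f\le2^m$. The algorithms need to know neither $f$ nor $t$.

We count arithmetic operations and comparisons at unit cost, and measure space in stored numbers. Let $l(m,n)$ and $p(m,n)$, both at least $mn$, bound the time and space of a fixed deterministic LP solver. All our LPs have at most $m+1$ constraints and $n+1$ variables, with coefficients taken from $A$, $b$, $0$ and $\pm1$.

We assume that the solver returns a *basic* solution, that is, one whose tight constraints have the same rank as the whole constraint matrix. If it does not, the usual conversion by Gaussian elimination supplies one, and $l(m,n)$ should be read as $l(m,n)+mn^2$. The number of LPs is unaffected.

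## 3 Face enumeration with a selection rule

We first describe the possible steps from a face to one of its facets. For $F\in\mathcal F$, consider the indices $i$ for which $H_F\cap H_i$ is nonempty and different from $H_F$. Group them according to the set $H_F\cap H_i$, which is a hyperplane of $H_F$. We call the groups the *classes* of $F$. They are pairwise disjoint and disjoint from $F$.

**Lemma 3.1** *Let $F\in\mathcal F$.*

*(a) If $K\in\mathcal F$, $F\subseteq K$ and $k(K)=k(F)+1$, then $K\setminus F$ is a class of $F$.*

*(b) If $C$ is a class of $F$, $C\cap S=\emptyset$ and $F\cup C$ is face-defining, then $F\cup C$ is a member of $\mathcal F$ of depth $k(F)+1$.*

**Proof.** In (a), $H_K$ is a hyperplane of $H_F$. By (2.1), $i\in K\setminus F$ if and only if $H_i$ contains $H_K$ but not $H_F$. This is equivalent to $H_F\cap H_i=H_K$. In (b), membership is clear, and $H_{F\cup C}$ is a hyperplane of $H_F$. ∎

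In the opposite direction, a single LP releases any prescribed inequality outside $F_0$.

**Lemma 3.2** *Let $K\in\mathcal F$ and $j\in K\setminus F_0$. The system*

$$a_iy=0\ \ (i\in F_0),\qquad a_jy=-1,\qquad a_iy\le0\ \ (i\in K\setminus(F_0\cup\{j\}))\tag{3.1}$$

*is feasible. For every basic solution $y$, the set $F=\{i\in K:a_iy=0\}$ belongs to $\mathcal F$, does not contain $j$, and has depth $k(K)-1$.*

**Proof.** Take points $x,z\in P$ with tight sets $K$ and $F_0$, respectively. For $i\in K$, the number $a_i(z-x)=a_iz-b_i$ is zero if $i\in F_0$ and negative otherwise. So a positive multiple of $z-x$ solves (3.1).

Let $y$ be a basic solution. For small $\varepsilon>0$, the point $x+\varepsilon y$ lies in $P$ and has tight set $F$. Since $F_0\subseteq F\subseteq K$, we get $F\in\mathcal F$. The constraints of (3.1) that are tight at $y$ are those in $F\cup\{j\}$, so $\operatorname{rank}A_{F\cup\{j\}}=\operatorname{rank}A_K$. As $A_Fy=0$ and $a_jy\neq0$, the row $a_j$ is outside the row space of $A_F$. Hence $\operatorname{rank}A_F=\operatorname{rank}A_K-1$. ∎

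A *selection rule* is a sequence of maps $\gamma_1,\dots,\gamma_m$, where $\gamma_k$ assigns to every $X\subseteq[m]$ with $|X|\ge k$ an element of $X$. Fix such a rule. For $K\in\mathcal F\setminus\{F_0\}$, take

$$j=\gamma_{k(K)}(K\setminus F_0),$$

and give (3.1) to the solver with its rows in increasing order. Define $\mathrm{parent}(K)$ to be the set $F$ that Lemma 3.2 associates with the answer. For a fixed input and rule, it depends only on $K$. In polar terms, we pass from a face to a facet of it that misses a chosen vertex, as in a pulling triangulation [6].

Call a class $C$ of $F$ *selected* if

$$\gamma_{k(F)+1}\big((F\setminus F_0)\cup C\big)\in C.\tag{3.2}$$

This condition can be checked without knowing whether $F\cup C$ is face-defining. Let $q_F$ be the number of selected classes of $F$. The following algorithm is a reverse search in the sense of Avis and Fukuda [2].

```
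FaceSearch(F)
/* lists F and all its descendants */
begin
   output F;
   L := empty list;
   for each selected class C of F with C ∩ S = ∅ do
   begin
      K := F ∪ C;
      if RFP(K, [m] − K) = "yes" then
         if parent(K) = F then append C to L;
   end;
   for each C in L do
      FaceSearch(F ∪ C);
end.
```

**Proposition 3.3** *For every selection rule, FaceSearch$(F_0)$ outputs each member of $\mathcal F$ exactly once. Apart from the work of listing the selected classes, it takes $O(m\,l(m,n))$ time for initialization, $O((1+q_F)\,l(m,n))$ time at each $F\in\mathcal F$, and $O(p(m,n))$ space. During the call for $F$, the class containing a given index, if there is one, can be found in time $O(mn)$.*

**Proof.** The parent map lowers the depth by one, so it defines a tree on $\mathcal F$ with root $F_0$. Suppose that $\mathrm{parent}(K)=F$. By Lemma 3.1(a), $C=K\setminus F$ is a class of $F$. It avoids $S$, and it is selected because $j\notin F$ in Lemma 3.2. So $C$ is appended to $L$.

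Conversely, a set $K=F\cup C$ that passes the RFP test belongs to $\mathcal F$ and has depth $k(F)+1$, by Lemma 3.1(b). Its parent is therefore defined, and $C$ is appended only if that parent is $F$. Different classes give different sets $K$. Thus the algorithm traverses the tree and visits each node once.

Each selected class costs at most two LPs. There are at most $n+1$ levels of recursion. Each level stores $O(m)$ indices, because the classes are disjoint.

To find classes, we keep a single dictionary. It expresses the $m$ slacks $b_i-a_ix$ in terms of $n$ affine coordinates, each of which is an original variable or a slack. During the call for $F$, the coordinates include the slacks of a set $B_F\subseteq F$ of size $\operatorname{rank}A_F$. For $F_0$ this is arranged by at most $m$ pivots, each of cost $O(mn)$.

Ignoring the columns of $B_F$ restricts all slacks to $H_F$. An index lies in a class exactly when its restricted row is a nonconstant function. Two such indices lie in the same class exactly when their restricted rows, including the constant terms, are proportional. So one scan of the dictionary finds the class of an index.

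On entering $K=F\cup C$, choose $i\in C$ and pivot its slack in for a coordinate outside $B_F$. This is possible because its restricted row is nonconstant. Put $B_K=B_F\cup\{i\}$. No pivot below $F$ removes a coordinate of $B_F$, so nothing has to be undone on return. Up to sign, all dictionary entries are quotients of minors of $[A\ b]$, and so they have polynomial size. The space used outside the solver is $O(mn)$. ∎

Our selection rules will be cheap at faces of large depth. The next lemma shows that almost all faces are of this kind.

**Lemma 3.4** *If $t>1$, at most $\sqrt f$ members of $\mathcal F$ have depth at most $t/16$. In all cases, for $0<\alpha\le1$,*

$$\sum_{F\in\mathcal F}\frac1{(k(F)+1)^\alpha}\le\frac{18f}{t^\alpha}.\tag{3.3}$$

**Proof.** If $t=1$, then (3.3) is trivial. Otherwise put $\lambda=\log f$ and $\mu=\log(2m/\lambda)\ge1$, so that $t=\lambda/\mu$. Let $u=t/16$, which is at most $m$.

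If $F$ has depth $k$, there is a $k$-element set $I\subseteq F$ with $H_F=H_{F_0\cup I}$. By (2.1), $I$ determines $F$. So the number of members of depth at most $u$ is at most

$$\sum_{0\le k\le u}\binom mk\le\Big(\frac mu\Big)^u\Big(1+\frac um\Big)^m\le\Big(\frac{em}u\Big)^u.$$

Now $\log(em/u)=\log(8e)+\log\mu+\mu\le8\mu$. The count is therefore at most $2^{8\mu u}=2^{\lambda/2}=\sqrt f$.

These members contribute at most $\sqrt f\le2f/t^\alpha$ to the sum, since $t^\alpha\le\lambda\le2\sqrt f$. Every other member contributes at most $16/t^\alpha$. ∎

The *random rule* is as follows. Before the search, choose one uniformly random linear order of $[m]$. For every $k$, let $\gamma_k(X)$ be the last element of $X$ in this order. This is the selection used in min-wise hashing [3], and the probability estimate below is the usual one of backwards analysis [17].

**Theorem 3.5** *With the random rule, FaceSearch$(F_0)$ always lists $\mathcal F$ without duplication, in space $O(p(m,n))$ and time $O(m\,l(m,n)f)$. The expected number of LPs is $O(mf/t)$, and the expected time is*

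$$O\Big(\frac mt\,l(m,n)\,f\Big).$$

**Proof.** Fix $F\in\mathcal F$ and put $X=F\setminus F_0$. Let $J_F$ be the set of indices that come after every element of $X$, so that $J_F=[m]$ if $X=\emptyset$. By (3.2), a class is selected if and only if it meets $J_F$. Hence $q_F\le|J_F|$, and one dictionary scan for each index of $J_F$ lists the selected classes. By Proposition 3.3, the call for $F$ solves at most $2|J_F|$ LPs and takes time $O((1+|J_F|)\,l(m,n))$. This proves the first sentence of the theorem.

An index outside $X$ comes after all of $X$ with probability $1/(|X|+1)$. By (2.2),

$$\mathbf E\,[1+|J_F|]=1+\frac{m-|X|}{|X|+1}=\frac{m+1}{|X|+1}\le\frac{m+1}{k(F)+1}.$$

The tree depends on the order, but its node set $\mathcal F$ does not. We may therefore sum over $\mathcal F$. Lemma 3.4 with $\alpha=1$ bounds the sum by $18(m+1)f/t$. The term for $F_0$, which equals $m+1$, also covers the initialization. ∎

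**Corollary 3.6** *If $P$ has dimension $d\ge1$ and has a vertex, its $f$ nonempty faces can be listed in space $O(p(m,n))$ and expected time*

$$O\Big(\frac md\,\log\frac{2m}d\ \,l(m,n)\,f\Big).$$

*For $m=O(d)$ this is $O(l(m,n)f)$.*

**Proof.** The faces containing a fixed vertex correspond to all the faces of its vertex figure, including the empty one. The vertex figure is a $(d-1)$-polytope and so has at least $2^d$ faces [9]. Thus $d\le\log f\le m$. The function $\lambda/\log(2m/\lambda)$ increases on $(0,m]$, which gives $t\ge d/\log(2m/d)$. ∎

The case $m=O(d)$ includes every system of at most $n/2$ equations in $n$ nonnegative variables that has a strictly positive solution, however degenerate the system is.

## 4 A deterministic selection rule

In this section we remove the randomness, at the price of a smaller gain. We construct a rule that selects few classes at every face of large depth. There are few large classes in any case, because classes are disjoint. For small classes, we confine the selected index to a small set that is known in advance.

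The rule compares the numbers of elements in fixed blocks with a staircase. This device is adapted from a Sperner labeling of Mirzakhani and Vondrák [14], which controls the effect of adding a single element.

**Lemma 4.1** *For $1\le k\le m$ there is a map $\gamma_k$, computable in time $O(m)$, with $\gamma_k(X)\in X$ for all $X\subseteq[m]$ of size at least $k$, and with the following property. Let $T,C_1,\dots,C_q$ be pairwise disjoint subsets of $[m]$ such that $|T\cup C_h|\ge k$ and $\gamma_k(T\cup C_h)\in C_h$ for every $h$. Then $q\le12m/k^{1/5}$.*

**Proof.** Let $s=\max\{1,\lfloor(k/2)^{1/5}\rfloor\}$. Then $s\ge k^{1/5}/3$, so it suffices to prove $q\le4m/s$. If $s=1$, take $\gamma_k(X)=\min X$ and note that $q\le m$.

Assume $s\ge2$, so that $k\ge2s^5$, and put $r=s^2$. Split $[m]$ into consecutive blocks $W_1,\dots,W_r$, each of size at most $\lceil m/r\rceil\le2m/r$. For any $X\subseteq[m]$, define

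$$D_i(X)=\{w:|X\cap W_w|\ge is\},\qquad Z(X)=\{i\in[r+1]:|D_i(X)|+i\le r+1\}.$$

We always have $1\in Z(X)$. If $|X|\ge k$, some block contains at least $k/r\ge2s^3\ge(r+1)s$ elements of $X$. Then $D_{r+1}(X)\neq\emptyset$, and so $r+1\notin Z(X)$.

For such $X$, let $i(X)=\max Z(X)\le r$. At $i=i(X)$, maximality gives

$$|D_{i+1}(X)|\ge r+1-i\ge|D_i(X)|.$$

Since $D_{i+1}(X)\subseteq D_i(X)$, it follows that

$$D_{i+1}(X)=D_i(X)\neq\emptyset\qquad\text{for }i=i(X).\tag{4.1}$$

Put $w(X)=\min D_{i(X)}(X)$ and $\gamma_k(X)=\min(X\cap W_{w(X)})$. The block counts, and then all the numbers $|D_i(X)|$, are obtained by counting in time $O(m)$.

Now let $X=T\cup C$ with $|X|\ge k$ and $|C|\le s$. For every $i$,

$$D_{i+1}(X)\subseteq D_i(T)\subseteq D_i(X).\tag{4.2}$$

By (4.1) and (4.2), $w(X)=\min D_{i(X)}(T)$. So the block $w(X)$ is determined by $T$ and $i(X)$.

The set $C$ meets at most $s$ blocks. It raises the count of each by at most $s$, so each count reaches at most one new multiple of $s$. Hence $D_i(X)\neq D_i(T)$ for at most $s$ values of $i$. Together with (4.2), this shows that $Z(X)$ arises from $Z(T)$ by deleting at most $s$ elements. Therefore $i(X)$ is among the $s+1$ largest elements of $Z(T)$.

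It follows that $\gamma_k(X)$ lies in a union of at most $s+1$ blocks that depends only on $T$. This union has at most $2m(s+1)/s^2\le3m/s$ elements. Every $C_h$ of size at most $s$ meets it, so there are at most $3m/s$ such sets. At most $m/s$ of the sets $C_h$ are larger. Thus $q\le4m/s$. ∎

**Theorem 4.2** *With the rule of Lemma 4.1, FaceSearch$(F_0)$ is deterministic and lists $\mathcal F$ without duplication. It solves $O(mf/t^{1/5})$ LPs, uses space $O(p(m,n))$, and takes time*

$$O\Big(\frac m{t^{1/5}}\,l(m,n)\,f\Big).$$

**Proof.** Fix $F\in\mathcal F$ and put $g=(k(F)+1)^{1/5}$. If $F$ has a class, then $k(F)+1\le m$, and Lemma 4.1 with $T=F\setminus F_0$ gives $q_F\le12m/g$.

To list the selected classes, scale each nonconstant restricted row of the dictionary so that its first nonzero entry is 1. Sort these rows lexicographically, which yields all classes in time $O(mn\log m)$ and space $O(mn)$. Then test (3.2) for each class, in total time $O(m^2)$.

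By (2.2), $g\le(2m)^{1/5}$ and $g\le2n$. So both costs are $O((m/g)\,mn)$. By Proposition 3.3, the call for $F$ takes time $O((m/g)\,l(m,n))$. Now sum over $\mathcal F$ by Lemma 3.4 with $\alpha=1/5$. The term for $F_0$ again covers the initialization. ∎

## 5 Restricted face queries and a lower bound

In this section we show that the number of LPs in Theorem 3.5 is optimal, up to a constant factor, for a broad class of algorithms.

A *query algorithm* for restricted face enumeration is given $A$, $R$ and $S$. For any $I\subseteq[m]$, it may learn free of charge whether $H_I$ is empty and, if not, its dimension. Its only other access to $b$ is through yes/no queries $\mathrm{RFP}(R',S')$, for sets $R',S'$ of its choice. It may use random bits and unlimited time and space, but its output must always be correct.

The algorithm of [8] is a query algorithm. So is FaceSearch: the classes are determined by the free information, and the system (3.1) does not involve $b$.

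**Theorem 5.1** *For all integers $n,h$ with $1\le h\le n/3$, there is an instance of restricted face enumeration with $m=2n+1$ and $h/3\le t<16h$ on which every terminating run of every query algorithm makes at least $mf/(108\,t)$ RFP queries.*

**Proof.** Let $c=h(h+1)+\frac12$. For a vector $w$ of positive integers, consider the system

$$x_i\le w_i\ \ (i\in[n]),\qquad -x_i\le0\ \ (i\in[n]),\qquad \sum_{i=1}^nx_i\le c.\tag{5.1}$$

Number these inequalities $i$, $n+i$ and $2n+1$, respectively. Take $R=\emptyset$ and $S=\{n+1,\dots,2n+1\}$. The matrix $A$ does not depend on $w$. Call $X\subseteq[n]$ *light* if $\sum_{i\in X}w_i<c$. No such sum equals $c$.

For $I\subseteq[m]$, put $X_I=I\cap[n]$ and $Z_I=\{i\in[n]:n+i\in I\}$. The set $H_I$ is empty if $X_I\cap Z_I\ne\emptyset$. It is also empty if $X_I\cup Z_I=[n]$ and $2n+1\in I$. In all other cases it has dimension $n-|I|$. So the free information does not depend on $w$ either.

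Letting the coordinates outside $X_I\cup Z_I$ range over the open intervals $(0,w_i)$, we see that $I$ is face-defining exactly when the following conditions hold:

1. $X_I\cap Z_I=\emptyset$;
2. $X_I$ is light;
3. if $2n+1\in I$, then $[n]\setminus Z_I$ is not light.

In particular, $\mathcal F$ is the family of light sets. The conditions pass to subsets of $I$. Hence $\mathrm{RFP}(R',S')$ is "yes" exactly when $R'$ is face-defining and disjoint from $S'$.

The *base instance* has $w_i=h+1$ for all $i$. Its light sets are the sets of size at most $h$. For each $Y\subseteq[n]$ of size $h+1$, the *$Y$-instance* has $w_i=h$ for $i\in Y$ and $w_i=h+1$ otherwise. Its light sets are the sets of size at most $h$ together with $Y$. Indeed, these sets have weight at most $h(h+1)$, and all other sets have weight at least $h(h+1)+1$.

A query $\mathrm{RFP}(R',S')$ can have different answers on the base instance and the $Y$-instance only if $Y=X_{R'}$ or $Y=[n]\setminus Z_{R'}$. Suppose a run on the base instance stops after fewer than $\frac12\binom n{h+1}$ queries. Then some $Y$-instance gives the same answers to all of them. With the same random bits, the algorithm produces the same output on that instance and omits $Y$, a contradiction.

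It remains to express this bound in terms of $f$ and $t$ for the base instance. Here $f=\sum_{i\le h}\binom ni$. Since $h\le n/3$, each term is at most half of the next, so

$$(n/h)^h\le\binom nh\le f\le2\binom nh.$$

Thus $\log f\ge h\log(n/h)\ge h$. Since $m\le3n$ and $n/h\ge3$,

$$\log(2m/\log f)\le\log(6n/h)\le3\log(n/h).$$

This gives $t\ge h/3$. All members of $\mathcal F$ have depth at most $h$, so $t<16h$ by Lemma 3.4. Finally,

$$\frac12\binom n{h+1}=\frac12\binom nh\frac{n-h}{h+1}\ge\frac{nf}{12h}\ge\frac{mf}{108\,t}.\qquad∎$$

As $h$ varies, $t$ takes every order of magnitude between $1$ and $m$. So the bound $O(mf/t)$ is tight over this whole range, and unlimited memory does not reduce the worst-case number of queries by more than a constant factor.

## 6 Concluding remarks

The faces of a polyhedron can be listed compactly with an expected $O(m/t)$ linear programs per face, and no query algorithm for restricted face enumeration does better in the worst case. Besides an LP solver, the algorithm needs only one random permutation and one dictionary.

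Two questions remain open. First, our deterministic rule gains only $t^{1/5}$, and we do not know whether a compact deterministic algorithm can gain the full factor $t$. Second, Theorem 5.1 uses a nonempty set $S$ and restricts the access to $b$. It does not exclude an algorithm that lists all faces of every polytope with a constant number of LPs per face. Corollary 3.6 achieves this, in expectation, when $m=O(d)$.

## References

[1] D. Avis and K. Fukuda, "A pivoting algorithm for convex hulls and vertex enumeration of arrangements and polyhedra," *Discrete Comput. Geom.* 8 (1992), 295–313.

[2] D. Avis and K. Fukuda, "Reverse search for enumeration," *Discrete Appl. Math.* 65 (1996), 21–46.

[3] A.Z. Broder, M. Charikar, A.M. Frieze and M. Mitzenmacher, "Min-wise independent permutations," *J. Comput. System Sci.* 60 (2000), 630–659.

[4] M.R. Bussieck and M.E. Lübbecke, "The vertex set of a 0/1-polytope is strongly P-enumerable," *Comput. Geom.* 11 (1998), 103–109.

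[5] K.L. Clarkson, "More output-sensitive geometric algorithms," *Proc. 35th IEEE FOCS* (1994), 695–702.

[6] J.A. De Loera, J. Rambau and F. Santos, *Triangulations: Structures for Algorithms and Applications*, Springer, 2010.

[7] J. Fink, P. Hladík, A. Merino, O. Mička and T. Mütze, "Faster and simpler traversal of 0/1-polytopes," arXiv:2607.17590 (2026).

[8] K. Fukuda, T.M. Liebling and F. Margot, "Analysis of backtrack algorithms for listing all vertices and all faces of a convex polyhedron," *Comput. Geom.* 8 (1997), 1–12.

[9] B. Grünbaum, *Convex Polytopes*, 2nd ed., Springer, 2003.

[10] V. Kaibel and M.E. Pfetsch, "Computing the face lattice of a polytope from its vertex-facet incidences," *Comput. Geom.* 23 (2002), 281–290.

[11] V. Kaibel and M.E. Pfetsch, "Some algorithmic problems in polytope theory," arXiv:math/0202204 (2002).

[12] J. Kliem and C. Stump, "A new face iterator for polyhedra and for more general finite locally branched lattices," arXiv:1905.01945 (2019).

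[13] A. Merino and T. Mütze, "Traversing combinatorial 0/1-polytopes via optimization," *SIAM J. Comput.* 53 (2024), 1257–1292.

[14] M. Mirzakhani and J. Vondrák, "Sperner's colorings, hypergraph labeling problems and fair division," *Proc. 26th ACM-SIAM SODA* (2015), 873–886.

[15] G. Rote, "Degenerate convex hulls in high dimensions without extra storage," *Proc. 8th ACM Symposium on Computational Geometry* (1992), 26–32.

[16] R. Seidel, "Constructing higher-dimensional convex hulls at logarithmic cost per face," *Proc. 18th ACM STOC* (1986), 404–413.

[17] R. Seidel, "Backwards analysis of randomized geometric algorithms," in *New Trends in Discrete and Computational Geometry* (J. Pach, ed.), Springer, 1993, 37–67.

[18] G. Swart, "Finding the convex hull facet by facet," *J. Algorithms* 6 (1985), 17–48.
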